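# The Limits of Aggregation for Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to compress data for kernel regression is to split it into groups and keep the size and mean of each group. Zheng and Phillips showed that grid cells give worst-case error $\varepsilon$ with $O(\varepsilon^{-d})$ groups in dimension $d$. For the Gaussian kernel, we determine how far any choice of groups can improve on this.

Their exponent is optimal among deterministic rules that see only the locations. With unrestricted groups the optimal number is $\Theta(\varepsilon^{-d/2})$ for $d\ge2$, so from dimension five on, every aggregation method loses to random sampling in the worst case. Time series are exceptional: for $d=1$ the optimal exponent is $3/5$. Randomized rules that choose the groups without seeing the values have optimal exponent $d/2$ for $d\geq 2$ and $2/3$ for $d=1$.

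## 1 Introduction

Nadaraya–Watson regression predicts the value at a query location by a weighted average of nearby observations. Each prediction reads the whole data set, so large inputs are compressed first. Zheng and Phillips [19] gave worst-case guarantees for such compression, and the methods they recommend are built on averaging the points in each grid cell. In their experiments averaging beat random sampling in dimensions one and two, and lost in dimension six.

Averaging is attractive because it needs only the counts and sums that databases already provide. The same operation underlies microaggregation [3] and token merging [4]. A grid, however, is only one way to form the groups. We ask how accurate the best grouping can be.

### 1.1 Basic Definitions

A data set $P$ is a list of $n$ points $p=(p_x,p_y)$, with *location* $p_x\in\mathbb R^d$ and *value* $p_y$. We choose units so that the bandwidth is $1$ and the values lie in $[0,1]$. With $K_q(x)=\exp(-\|x-q\|^2)$, put
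$$\mathrm{kde}_P(q)=\frac1n\sum_{p}K_q(p_x),\qquad \mathrm{wkde}_P(q)=\frac1n\sum_{p}p_yK_q(p_x),\qquad \mathrm{reg}_P=\frac{\mathrm{wkde}_P}{\mathrm{kde}_P}.$$
The dimension is fixed. The constants $c,C>0$ and all hidden constants depend only on $d$ unless stated otherwise.

### 1.2 Coresets by Aggregation

Let $U=\{q:\mathrm{kde}_P(q)\ge\rho\}$. As in [19], $S$ is a *$(\rho,\varepsilon)$-coreset* if $|\mathrm{reg}_P-\mathrm{reg}_S|\le\varepsilon$ on $U$. We call it *faithful* if also $|\mathrm{kde}_P-\mathrm{kde}_S|\le\varepsilon\,\mathrm{kde}_P$ on $U$. The analysis in [19] goes through this extra property.

Given a partition $\Pi$ of $P$, let $\bar p=(\bar p_x,\bar p_y)$ be the mean of the group containing $p$. The *aggregate* $\bar P$ is the list of all $\bar p$. It is stored as $|\Pi|$ weighted points. We distinguish three kinds of rules for choosing $\Pi$.

- An **oblivious** rule is a deterministic function of the locations. G-Aggregate and Z-Aggregate [19], with groups weighted by size, are examples.
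- A **randomized oblivious** rule may also use random bits. For each fixed assignment of values it must succeed with probability at least $1/2$.
- An **unrestricted** rule may use any partition. Its groups need not be convex, local, or balanced.

### 1.3 Our Approach

Averaging loses the variance of the locations within each group, and the covariance between locations and values. The lost variance is quadratic in the group diameter, but it always accumulates. The lost covariance is linear in the diameter, but it has a sign, so different groups can cancel each other.

For $d\ge2$ we cancel the covariance down to the level of the variance. For $d=1$, cancellation may require joining two distant points, and even one such group can lose too much variance. Balancing these two costs gives the exponent $3/5$.

### 1.4 Our Results

**Theorem 1.** *Fix $d\ge1$ and $\rho\in(0,1/2]$. As $\varepsilon\to0$, the worst-case number of groups needed for the aggregate to be a $(\rho,\varepsilon)$-coreset is as follows, with constants depending on $d$ and $\rho$.*

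| Rule | $d=1$ | $d\ge2$ |
|---|---|---|
| oblivious | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-d})$ |
| randomized oblivious | $\Theta(\varepsilon^{-2/3})$ | $\Theta(\varepsilon^{-d/2})$ |
| unrestricted | $\varepsilon^{-3/5+o(1)}$ | $\Theta(\varepsilon^{-d/2})$ |

For faithful coresets we remove the $o(1)$ and also determine the dependence on $\rho$. Let $\alpha_1=3/5$, and let $\alpha_d=d/2$ for $d\ge2$.

**Theorem 2.** *For $\rho\le1/2$ and $\varepsilon\le\varepsilon_0(d)$, the worst-case number of unrestricted groups needed for a faithful $(\rho,\varepsilon)$-coreset is $\Theta(\rho^{-1}\varepsilon^{-\alpha_d})$.*

The bound in [19] is $O((\mathrm{diam}(P_x)/(\varepsilon\rho))^d)$. Ours do not depend on the diameter. For fixed $\rho$, a random sample of size $O(\varepsilon^{-2})$ suffices [19]. Thus sampling beats every oblivious rule for $d\ge3$, and every aggregation rule for $d\ge5$.

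Section 3 proves the upper bounds, and Section 4 the lower bounds.

### 1.5 Related Work

Binned kernel estimators have long been analyzed for prescribed grids [9]. Quantization theory gives the rate $k^{-2/d}$ for the variance lost by $k$ groups, and shows that centroids are accurate to second order [8, 14]. Applied to locations and values jointly, this gives $O(\varepsilon^{-(d+1)/2})$ groups on a bounded domain, the best earlier bound for aggregation that we know. It also gives $\Omega(\varepsilon^{-d/2})$ when the density must be preserved. Boedihardjo, Strohmer and Vershynin [3] study the covariance lost by averaging in unbounded dimension.

Coresets that select or reweight points have been studied for kernel density estimates [15, 17] and for softmax attention [5, 11], which is kernel regression up to a reweighting. They can be much smaller than aggregates: on a fixed domain, moment matching gives size polylogarithmic in $1/\varepsilon$. Our bounds concern aggregation only. In particular, our lower bounds cannot follow from counting bits.

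Averaging so as to optimize an indefinite quadratic form arises in information design, where optimal group means lie on a monotone set [10, 12, 16]. That picture, and Minty's parametrization of monotone sets [13], are the source of Lemma 4. Our greedy method combines Ward's merging [18] with the error feedback of kernel herding [6].

## 2 Aggregation Methods

Until Section 3.3, all locations lie in $[0,1]^d$, and the budget is $k$ groups. The *mass* of a group is its size divided by $n$.

Consider a pair $e$ of groups with masses $w,w'$ and means $(x,y),(x',y')$. Write $\Delta x=x'-x$, $\Delta y=y'-y$, and $\Delta\phi=\phi(x')-\phi(x)$ for a function $\phi$. Put
$$\omega_e=\frac{ww'}{w+w'},\qquad v_e=\omega_e\|\Delta x\|^2 .$$

**Grid.** Use the cells of a grid of side $O(k^{-1/d})$, as in [19].

**Balance-Merge.** Let $\mathcal H$ be the $L_2$ Sobolev space of order $d+3$ on the cube. By the Sobolev embedding theorem, we can scale its norm so that functions of norm at most $1$ have gradient and Hessian of norm at most $1$ everywhere.

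For later use, allow the values to be $[0,1]$-valued random variables on a finite probability space, viewed in its $L_2$ space $Y$. Ordinary values are the case $Y=\mathbb R$. Elements $A$ of $\mathcal H\otimes Y$ are $Y$-valued functions on the cube. Define $\delta_e\in\mathcal H\otimes Y$ by
$$\langle\delta_e,A\rangle=\omega_e\langle\Delta y,\Delta A\rangle_Y .$$
Then $\|\delta_e\|\le\omega_e\|\Delta x\|$. Start from singletons, and repeat the following round while the number $m$ of groups exceeds $k$.

> **Algorithm 1: one round of Balance-Merge**
> 1. Set $G=0$ and $\eta=m^{-1/2-1/d}$.
> 2. Repeat $\lfloor m/2\rfloor$ times: among groups of mass at most $4/m$, merge the pair $e$ that minimizes $\sqrt{\|G+\delta_e\|^2+\eta^2}+v_e$, and add $\delta_e$ to $G$.

**Window-Merge.** For $d=1$, each round instead cuts the line into windows of length about $m^{-1/3}$. In each window it selects disjoint pairs, with fractional coefficients for which the covariances nearly cancel. It then rounds the coefficients to $0$ or $1$ from left to right. Section 3.2 gives the details.

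## 3 Analysis

**Structural results.** For a partition $\Pi$ and a smooth function $\phi$, define
$$V=\frac1n\sum_p\|p_x-\bar p_x\|^2,\qquad E(\phi)=\frac1n\sum_p(p_y-\bar p_y)\phi(p_x),$$
$$D(\phi)=\frac1n\sum_p\big(\phi(p_x)-\phi(\bar p_x)\big),\qquad N(\phi)=\frac1n\sum_pp_y\big(\phi(p_x)-\phi(\bar p_x)\big).$$
Since $\sum_p p_y\phi(\bar p_x)=\sum_p\bar p_y\phi(\bar p_x)$, the errors in $\mathrm{kde}$ and $\mathrm{wkde}$ at $q$ are $D(K_q)$ and $N(K_q)$. Hence
$$N(K_q)-\mathrm{reg}_P(q)\,D(K_q)=\mathrm{kde}_{\bar P}(q)\,\big(\mathrm{reg}_P(q)-\mathrm{reg}_{\bar P}(q)\big).\tag{1}$$
Let $|\phi|_2$ be the largest operator norm of $\nabla^2\phi$ on the convex hull of the locations.

**Lemma 3.**

*(a) Both $|D(\phi)|$ and $|N(\phi)-E(\phi)|$ are at most $|\phi|_2V/2$. If $\nabla^2\phi\succeq aI$ on the hull, then $D(\phi)\ge aV/2$.*

*(b) Merging a pair $e$ increases $V$ by $v_e$. It changes $N(\phi)$ by $\omega_e\Delta y\,\Delta\phi$, up to an error of at most $|\phi|_2v_e/2$.*

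*(c) If $s$ of the locations are pairwise at least $h$ apart, then $V\ge(s-|\Pi|)h^2/(4n)$.*

*Proof.* We have $N(\phi)-E(\phi)=\frac1n\sum_p\bar p_y(\phi(p_x)-\phi(\bar p_x))$. Expand $\phi$ about each group mean. The linear terms cancel within each group, which gives (a). The same calculation for two points of masses $w,w'$ gives (b). For (c), each group contains at most one of the $s$ points at distance less than $h/2$ from its mean. ∎

Let $\|\phi\|_*$ be the largest absolute value on the cube of a partial derivative of order at most $d+3$. The *loss* of a partition is
$$L=V+\sup_{\|\phi\|_*\le1}|N(\phi)|.$$
The grid moves each location by $O(k^{-1/d})$, so it has $L=O(k^{-1/d})$. A single group has $L=O(1)$, so below we may assume that $k$ exceeds any given constant.

### 3.1 Accuracy of Balance-Merge

Whatever error has accumulated so far, there is a merge that adds little in that direction.

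**Lemma 4.** *Let $A\in\mathcal H\otimes Y$ have norm at most $1$. Among any $m\ge2$ points $(x,y)\in[0,1]^d\times Y$ with $\|y\|\le1$, some pair satisfies*
$$\langle\Delta y,\Delta A\rangle+\|\Delta x\|^2\le Cm^{-2/d}.$$

*Proof.* Let $g(x,z)=\nabla_x\langle A(x),z\rangle$. It is linear in $z$, has norm at most $\|z\|$, and is $\|z\|$-Lipschitz in $x$. Map each point to $T=x+\frac14g(x,y)\in[-1,2]^d$. By the pigeonhole principle, some pair has $\|\Delta T\|\le h=O(m^{-1/d})$. For this pair,
$$\Delta T=\Delta x+\tfrac14g(x,\Delta y)+\tfrac14\big(g(x',y')-g(x,y')\big).$$
Taking the inner product with $\Delta x$ gives
$$\langle g(x,\Delta y),\Delta x\rangle\le4h\|\Delta x\|-3\|\Delta x\|^2 .$$
By Taylor's theorem, $\langle\Delta y,\Delta A\rangle$ exceeds the left side by at most $\|\Delta x\|^2$. So the quantity in the lemma is at most $4h\|\Delta x\|-\|\Delta x\|^2\le4h^2$. ∎

**Theorem 5.** *For any locations in the cube, there is a distribution on partitions into at most $k$ groups such that, for every assignment of values,*
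$$\mathbb E\,L=O\big(k^{-2/d}+k^{-1/2-1/d}\big).$$
*This is $O(k^{-3/2})$ for $d=1$ and $O(k^{-2/d})$ for $d\ge2$.*

*Proof.* First let the values be random, with a known distribution on $\{0,1\}^n$, and run Balance-Merge.

Consider one round. Before each merge there are more than $m/2$ groups, and fewer than $m/4$ have mass above $4/m$. So more than $m/4$ are eligible. An eligible pair has $\omega_e\le2/m$, and hence $\|\delta_e\|^2\le2v_e/m$.

Put $\Phi(G)=\sqrt{\|G\|^2+\eta^2}$, $A=G/\Phi(G)$ and $\Lambda=1+1/(m\eta)$. Concavity of the square root gives
$$\Phi(G+\delta_e)-\Phi(G)+v_e\le\langle A,\delta_e\rangle+\frac{\|\delta_e\|^2}{2\eta}+v_e\le\Lambda\omega_e\big(\langle\Delta y,\Delta A/\Lambda\rangle+\|\Delta x\|^2\big).$$
By Lemma 4 applied to $A/\Lambda$, some eligible pair makes this at most $C\Lambda m^{-1-2/d}$. The algorithm minimizes the left side. At the end of the round, therefore,
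$$\|G\|+\sum_ev_e\le\eta+C\Lambda m^{-2/d}=O\big(m^{-2/d}+m^{-1/2-1/d}\big).$$

These bounds sum geometrically over the rounds. For each outcome of the values, $G$ gives an element of $\mathcal H$ representing $\phi\mapsto\sum_e\omega_e\Delta y\,\Delta\phi$, and its expected norm is at most $\|G\|$. Since $\|\phi\|_{\mathcal H}\le C\|\phi\|_*$, Lemma 3(b) shows that the final partition has the stated expected loss.

Thus every distribution on $\{0,1\}^n$ has a good partition. By the minimax theorem, one distribution on partitions is good for every vector in $\{0,1\}^n$. The loss is convex in the vector of values, so the bound extends to $[0,1]^n$. ∎

When the values are known, the same argument with $Y=\mathbb R$ shows that Algorithm 1 attains this bound deterministically.

### 3.2 Accuracy of Window-Merge

Now let $d=1$. To improve on $k^{-3/2}$ we need pairs that are favorable, as in Lemma 4, and whose individual effect is also small.

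Let $\ell\le1/40$ be the reciprocal of an integer, and put $\nu=\lceil\ell^{-2}/20\rceil$ and $\Gamma=10^6$. Orient each pair $e$ so that $\Delta x\ge0$, and let $x_e$ be its left location. Call $e$ *small* if $|\Delta x\,\Delta y|\le\Gamma\ell^2$. For a function $g$, call $e$ *$g$-good* if it is small and
$$g(x_e)\,\Delta x\,\Delta y+(\Delta x)^2\le\Gamma\ell^5.\tag{2}$$

**Lemma 6.** *Let $I$ be an interval of length $\ell$, and let $g:I\to[-1,1]$ be $1$-Lipschitz. Any $\nu$ points in $I\times[0,1]$ contain a $g$-good pair.*

*Proof.* Give each point the height $u=x+\frac12g(x)y$. Every pair satisfies
$$\Delta u=\tfrac12g(x_e)\Delta y+\theta\,\Delta x\quad\text{for some }\theta\in[\tfrac12,\tfrac32].\tag{3}$$
So the left side of (2) is at most $2\Delta x\,\Delta u$. Let $s=\min_I|g|$ and $b=s+\ell\le2$. Since $|g|\le b$, all heights lie in an interval of length $2b$.

Suppose there is no good pair. Sort the points by location, and cut $I$ into $1/\ell$ pieces of length $\ell^2$. A *link* is a pair of consecutive points in the same piece. There are at least $\nu-1/\ell\ge\nu/2$ links. Every link is small, so it violates (2), and hence $2\Delta x\,\Delta u>\Gamma\ell^5$. In particular, height increases along every link.

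Summed over the links, $\sum\Delta x\le\ell$ and $\sum\Delta u\le2b/\ell$. By Markov's inequality, at least $\nu/4$ links have both
$$\Delta x\le160\ell^3\qquad\text{and}\qquad\Delta u\le320\,b\ell .$$
Each of these climbs by at least $\Gamma\ell^2/320$, so together they climb by more than $8$. Some height $u_0$ is therefore strictly crossed by at least $4/b\ge2$ of them. Two successive links crossing $u_0$ are then separated by at most $b\ell/2$ in location.

Pair the right end of the first with the left end of the second. The former is above $u_0$ and the latter is below. So they are distinct points, with
$$0\le\Delta x\le b\ell/2,\qquad-640\,b\ell\le\Delta u<0 .$$
This pair satisfies (2). If $s\le\ell$, then $\Delta x\le\ell^2$ and the pair is small. Otherwise $b\le2s$, and (3) gives $\frac s2|\Delta y|\le641\,b\ell$. Then $|\Delta y|\le2564\ell$, and again the pair is small. So it is good, a contradiction. ∎

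We use Bárány's colorful Carathéodory theorem [1]: if five finite sets in $\mathbb R^4$ each have $0$ in their convex hull, then $0$ is a convex combination of five points, one from each set.

**Theorem 7.** *Every data set with locations in $[0,1]$ has a partition into at most $k$ groups with $L=O(k^{-5/3})$.*

*Proof.* Suppose there are $m$ groups, with $m$ above a constant. We find $m/50$ disjoint merges that increase $L$ by $O(m^{-5/3})$. Repeating this while $m>k$ gives a geometric sum and proves the theorem.

Let $\ell=1/\lfloor m^{1/3}\rfloor$, and cut $[0,1]$ into windows of length $\ell$. We use only *light* groups, those of mass at most $2/m$. There are at least $m/2$ of them. Put $c_e=\omega_e\Delta x\,\Delta y$. A small pair of light groups in one window satisfies
$$\omega_e\le1/m\le\ell^3,\qquad|c_e|\le\Gamma\ell^5,\qquad v_e\le\ell^5.\tag{4}$$

*Step 1: cancellation in a window.* Let the window $I$ have left end $a$ and contain $m_I$ light groups. For a matching $M$ of these groups, put
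$$z(M)=\sum_{e\in M}\big(c_e,\ (x_e-a)c_e,\ (x_e-a)^2c_e,\ v_e\big)\in\mathbb R^4 .$$
Our target is the convex set
$$Z=\Big\{z:\ \tfrac12\max_{i\le3}|z_i|+z_4\le\Gamma\ell^5\,m_I/m\Big\}.$$
Split the $m_I$ groups into five nearly equal parts, and let $\mu_I=(m_I/5-1-\nu)/2$. Let $X_j$ be the set of vectors $z(M)$, where $M$ is a matching of at least $\mu_I$ small pairs in part $j$. The empty matching qualifies when $\mu_I\le0$.

Take $\beta\in\mathbb R^3$ with $\|\beta\|_1\le1/2$. Lemma 6 applies to $g(x)=\beta_1+\beta_2(x-a)+\beta_3(x-a)^2$. So a maximal matching $M$ of $g$-good pairs in part $j$ has at least $\mu_I$ pairs. By (2),
$$\langle(\beta,1),z(M)\rangle\le\Gamma\ell^5m_I/m .$$
Such a matching exists for every $\beta$, so the minimax theorem gives a point $z^j\in Z\cap\mathrm{conv}\,X_j$.

Apply the colorful Carathéodory theorem to the sets $X_j-z^j$. It gives matchings $M_1,\dots,M_5$ and convex coefficients $\tau_j$ with
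$$\sum_j\tau_jz(M_j)=\sum_j\tau_jz^j\in Z .$$
The $M_j$ lie in different parts, so their union is a matching. Give each $e\in M_j$ the coefficient $\tau_e=\tau_j$.

*Step 2: summing the windows.* We now have one matching, with
$$\sum_e\tau_e\ge\sum_I\mu_I\ge m/40-m^{1/3},\qquad\sum_e\tau_ev_e\le\Gamma\ell^5 .$$
We claim that whenever $\|\phi\|_*\le1$,
$$\Big|\sum_e\tau_ec_e\phi'(x_e)\Big|=O(\ell^5).\tag{5}$$
In each window, replace $\phi'$ by its quadratic Taylor polynomial at $a$. By Step 1 the polynomial contributes $O(\ell^5m_I/m)$. By Cauchy–Schwarz, all the remainders together contribute at most
$$\ell^3\sum_e\tau_e|c_e|\le\ell^3\Big(\sum_e\omega_e\Big)^{1/2}\Big(\sum_e\tau_ev_e\Big)^{1/2}=O(\ell^{11/2}).$$

*Step 3: rounding.* We use the method of Bárány and Grinberg [2]. By (4), the vectors $a_e=(c_e/(\Gamma\ell^5),\,v_e/\ell^5,\,1)$ lie in $[-1,1]^3$. Scan the pairs in order of $x_e$. Whenever four scanned coefficients are fractional, move them along a linear dependence of their vectors until one reaches $0$ or $1$. At the end, round the remaining ones arbitrarily. Call the result $\chi_e\in\{0,1\}$.

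Just after a prefix has been scanned, its weighted sum is unchanged, and at most three of its coefficients can change later. So every prefix sum of $(\chi_e-\tau_e)a_e$ lies in $[-3,3]^3$.

Merge the pairs with $\chi_e=1$. There are at least $m/50$ of them, and they increase $V$ by $O(\ell^5)$. Summation by parts, using $|\phi'|,|\phi''|\le1$, shows that (5) still holds with $\chi$ in place of $\tau$. By Lemma 3(b), $N(\phi)$ changes by
$$\sum_e\chi_ec_e\phi'(x_e)+O\Big(\sum_e\chi_ev_e\Big)=O(\ell^5)=O(m^{-5/3}).\qquad∎$$

### 3.3 Accuracy on Unbounded Domains

The following reduction is proved in Appendix A.

**Theorem 8.** *Let $1/2\le\alpha\le d$. Suppose a rule achieves $L=O(k^{-1/\alpha})$ in the unit cube. Then a rule of the same kind gives faithful $(\rho,\varepsilon)$-coresets in $\mathbb R^d$ with $O(\rho^{-1}\varepsilon^{-\alpha})$ groups. For randomized oblivious rules with this expected loss, the same holds with $O_\rho(\varepsilon^{-\alpha})$ groups.*

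Applied to the grid and to Theorems 5 and 7, it gives all the upper bounds in Theorems 1 and 2.

## 4 Hard Data Sets

Our basic examples lie in the ball of radius $r_0$ about the origin, where $r_0\le1/10$ is a small constant. Every query with $\|q\|\le1/2$ then has $\mathrm{kde}_P(q)>1/2\geq\rho$. Call a partition *$\varepsilon$-accurate* if its regression error is at most $\varepsilon$ at all these queries. By (1), such a partition satisfies
$$|N(K_q)-\mathrm{reg}_P(q)D(K_q)|\le\varepsilon\qquad(\|q\|\le1/2).\tag{6}$$

### 4.1 Grid Data

Let $X$ be a cubical grid of $s$ locations in the ball, with spacing $h\ge cs^{-1/d}$.

**Theorem 9.** *Unrestricted rules need $\Omega(\varepsilon^{-d/2})$ groups.*

*Proof.* Give the locations in $X$ the value $0$, and add $s$ points at the origin with value $1$. Then $\mathrm{reg}_P(0)\ge1/2$.

Every point of value $1$ sits at the maximum of $K_0$, so $N(K_0)\ge0$. On the ball $\nabla^2K_0\preceq-I$, so $-D(K_0)\ge V/2$. Hence (6) gives $\varepsilon\ge V/4$. If $|\Pi|\le s/2$, Lemma 3(c) yields $\varepsilon\ge h^2/64\ge cs^{-2/d}$. This fails when $s$ is a small multiple of $\varepsilon^{-d/2}$. ∎

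**Theorem 10.** *Oblivious rules need $\Omega(\varepsilon^{-d})$ groups. Randomized oblivious rules need $\Omega(\varepsilon^{-2d/(d+2)})$ groups.*

*Proof.* Fix a partition of $X$ into at most $s/2$ groups. There are at least $s/4$ disjoint pairs of points, each contained in a group.

Let $\mathbf e_j$ be the coordinate vectors. Then $\log K_{\mathbf e_j/2}(x)-\log K_0(x)=x_j-1/4$, and all these kernel values exceed $1/2$. So for each pair, one of the queries $0,\mathbf e_1/2,\dots,\mathbf e_d/2$ has $|\Delta K_q|\ge h/4$. Fix a query $q$ that works for $J\ge s/(4d+4)$ pairs.

The regression error at $q$ is $\sum_pa_pp_y$, where
$$a_p=\frac{K_q(p_x)}{s\,\mathrm{kde}_P(q)}-\frac{K_q(\bar p_x)}{s\,\mathrm{kde}_{\bar P}(q)},\qquad\sum_pa_p=0 .$$
The second term is constant on each group. So each of the $J$ pairs contains a point with $|a_p|\ge b:=h/(8s)$. The values $p_y=\mathbf 1[a_p>0]$ give error $\frac12\sum_p|a_p|\ge cs^{-1/d}$. This proves the first claim.

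For the second, take independent uniform values in $\{0,1\}$. Erdős's Littlewood–Offord inequality [7] states that if $J$ coefficients have magnitude at least $b$, then the sum lies in a given half-open interval of length $b$ with probability at most $2^{-J}\binom J{\lfloor J/2\rfloor}\le J^{-1/2}$. So the error is at most $\varepsilon$ with probability at most
$$(1+2\varepsilon/b)J^{-1/2}\le Cs^{-1/2}+C\varepsilon s^{1/2+1/d}.$$
For small $\varepsilon$, this is below $1/2$ when $s$ is a small multiple of $\varepsilon^{-2d/(d+2)}$. Averaging over the rule's random bits gives a fixed assignment on which it succeeds with probability below $1/2$. ∎

### 4.2 A Sawtooth Time Series

Fix an integer $t$ and a length $r\le r_0$. For $i\in\{0,\dots,t-1\}$ and $u\in\{0,t^{-2},\dots,1-t^{-2}\}$, put
$$\xi=\frac{2i+u}{2t},\qquad p_x=r\xi,\qquad p_y=\frac{u+\xi^2}2 .$$
These $n=t^3$ points form $t$ *teeth*, one for each $i$. Locations are at least $r/(2t^3)$ apart, and different teeth are at least $r/(2t)$ apart. Within a tooth, the value increases with slope at least $t/r$.

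**Lemma 11.** *An $\varepsilon$-accurate partition of the sawtooth into at most $n/2$ groups has $\max\{V,\varepsilon\}\ge r^2/(16t^5)$.*

*Proof.* If some group meets two teeth, then two of its points alone give
$$V\ge\frac1{2n}\Big(\frac r{2t}\Big)^2=\frac{r^2}{8t^5}.$$

Otherwise every group lies in one tooth. Take $q=1/2$, so that $K_q'\ge1/2$ on $[0,r]$. Any two points of a group then have $\Delta y\,\Delta K_q\ge\frac t{2r}(\Delta x)^2$. Averaging over the pairs in each group gives $E(K_q)\ge\frac t{2r}V$. Since $|K_q|_2\le2$, Lemma 3(a) and (6) give
$$\varepsilon\ge\Big(\frac t{2r}-2\Big)V\ge\frac t{4r}V .$$
By Lemma 3(c), $V\ge r^2/(32t^6)$. Hence $\varepsilon\ge r/(128t^5)\ge r^2/(16t^5)$. ∎

A faithful coreset has $V\le2|D(K_0)|\le2\varepsilon$, so it already needs $\Omega(\varepsilon^{-3/5})$ groups. In general, errors in the numerator and denominator might offset each other. The next lemma limits this effect, and is the reason for the term $\xi^2$ in the values.

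**Lemma 12.** *For every integer $j\ge4$ there are constants $r_j,t_0,C_j$ such that, if $r\le r_j$ and $t\ge t_0$, every $\varepsilon$-accurate partition of the sawtooth has $V\le C_j(\varepsilon+r^j)/r^2$.*

*Proof.* We have $\mathrm{reg}_P(q)=F(2rq)$, where $F(z)=\mathbb E[p_y\exp(z\xi)]/\mathbb E[\exp(z\xi)]$ and points are weighted proportionally to $\exp(-r^2\xi^2)$. The first three derivatives of $F$ are bounded on $[-1,1]$ by an absolute constant, and
$$F''(0)=\mathrm{Cov}\big(p_y,(\xi-\mathbb E\xi)^2\big).$$
As $t\to\infty$ and $r\to0$, the pair $(\xi,u)$ becomes uniform on $[0,1]^2$. So $F''(0)\to\frac12\mathrm{Var}((\xi-\frac12)^2)=1/360$. Thus for $|q|\le1/2$,
$$\mathrm{reg}_P(q)=f(q)+O(r^3),$$
where $f$ is a quadratic with bounded coefficients and $f''\ge r^2/100$.

We now combine the available queries so as to imitate integration over the whole line. By solving a Vandermonde system, choose a signed measure $\lambda$ on $j+3$ points of $[-1/2,1/2]$ with
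$$\int q^i\exp(-q^2)\,d\lambda(q)=\frac1{\sqrt\pi}\int_{\mathbb R}q^i\exp(-q^2)\,dq\qquad(0\le i\le j+2).$$
For a polynomial $g$ of degree at most two, the functions
$$\int g(q)K_q(x)\,d\lambda(q)\qquad\text{and}\qquad\frac1{\sqrt\pi}\int_{\mathbb R}g(q)K_q(x)\,dq=g(x)+\frac{g''}4$$
then have the same derivatives at $x=0$ through order $j$.

Put $A=\int K_q\,d\lambda(q)$ and $B=\int\mathrm{reg}_P(q)K_q\,d\lambda(q)$. Taking $g=1$ and $g=f$ shows that on $[0,r]$, for $r\le r_j$,
$$A=1+O_j(r^j),\qquad B''=f''+O_j(r^3)\ge r^2/200 .$$
Integrating (6) against $\lambda$ gives $|N(A)-D(B)|=O_j(\varepsilon)$. Since $N(1)=0$, we have $|N(A)|=O_j(r^j)$. Finally, Lemma 3(a) gives $D(B)\ge r^2V/400$. ∎

**Theorem 13.** *For $d=1$, unrestricted rules need $\varepsilon^{-3/5+o(1)}$ groups.*

*Proof.* Fix $j>4$ and take $r=\varepsilon^{1/j}$. By Lemmas 11 and 12, an $\varepsilon$-accurate partition into at most $t^3/2$ groups forces $t^5\ge c_j\varepsilon^{-1+4/j}$. Choose the largest $t$ that violates this. The resulting sawtooth needs $\Omega_j(\varepsilon^{-\frac35(1-4/j)})$ groups, and $j$ is arbitrary. ∎

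This completes the proof of Theorem 1.

### 4.3 Many Clusters

**Theorem 14.** *For $\rho\le 1/2$ and $\varepsilon\le\varepsilon_0(d)$, faithful $(\rho,\varepsilon)$-coresets need $\Omega(\rho^{-1}\varepsilon^{-\alpha_d})$ groups.*

*Proof.* Let $P_0$ be the sawtooth with $r=r_0$ if $d=1$, and the example of Theorem 9 if $d\ge2$. Let $n_0$ be its size. We have shown that an $\eta$-accurate partition of $P_0$ into at most $n_0/4$ groups satisfies
$$\max\{V,\eta\}\ge cn_0^{-1/\alpha_d}.\tag{7}$$
Take $n_0$ to be a small multiple of $\varepsilon^{-\alpha_d}$.

Let $P$ consist of $J=\lfloor1/(2\rho)\rfloor$ copies of $P_0$, translated by $T\zeta_j\mathbf e_1$, where $\zeta_1,\dots,\zeta_J$ are linearly independent over $\mathbb Q$. Call a group *mixed* if it meets more than one copy. By independence, the distance from its mean to every copy tends to infinity with $T$. There are finitely many possible groups. So for large $T$, within distance $1/2$ of the center of a copy, the other copies and all mixed groups contribute at most $\varepsilon/J$ to $\mathrm{kde}$ and $\mathrm{wkde}$, before or after aggregation.

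Consider a faithful aggregate and one copy, moved to the origin. Let $R$ be its points in mixed groups. Let $\Pi_0$ partition the copy into its unmixed groups and the singletons of $R$. Below, $D$ and $V$ refer to $\Pi_0$. For $\|q\|\le1/2$ we have $\rho\le\mathrm{kde}_P(q)\le2/J$, so faithfulness gives
$$\Big|D(K_q)+\frac1{n_0}\sum_{p\in R}K_q(p_x)\Big|=O(\varepsilon).$$
By linearity, the same holds with $K_q$ replaced by
$$\psi=\exp(\tfrac14)\sum_{j=1}^d\big(K_{\mathbf e_j/2}+K_{-\mathbf e_j/2}\big)-\big(2d-\tfrac12\big)K_0 .$$
This function has the Taylor expansion $\frac12+\frac12\|x\|^2+O(\|x\|^4)$. For small $r_0$, therefore, $\psi\ge1/2$ and $\nabla^2\psi\succeq I/2$ on the ball. Lemma 3(a) now gives
$$V/4+|R|/(2n_0)=O(\varepsilon).$$

Restoring the points of $R$ thus changes the regression near the copy by $O(\varepsilon)$, so $\Pi_0$ is $O(\varepsilon)$-accurate for $P_0$. By (7), $|\Pi_0|>n_0/4$. Each of the $J$ copies therefore contains at least $n_0/4-|R|\ge n_0/8$ unmixed groups. ∎

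This completes the proof of Theorem 2.

## 5 Conclusion

Choosing the groups well halves the exponent of grid aggregation for $d\ge2$, and lowers it from $1$ to $3/5$ for time series. No partition does better in the worst case.

For coresets that need not be faithful, we have not determined the dependence on $\rho$, or whether the $o(1)$ in Theorem 1 is necessary. We claim no running time for Window-Merge or for the randomized oblivious rule, and near-linear-time versions would be of practical interest. Our sawtooth also uses gaps in the time axis, so equally spaced time series may admit a smaller exponent.

## A From the Unit Cube to $(\rho,\varepsilon)$-Coresets

*Proof of Theorem 8.* Assume that $U$ is nonempty and $\varepsilon$ is small. Tile $\mathbb R^d$ by half-open unit cubes $Q$. Let $w_Q$ be the mass in $Q$, and let $t_Q=\mathrm{dist}(Q,U)$.

Since $\sum_Q\sup_{q\in Q}\mathrm{kde}_P(q)\le C$, only $O(1/\rho)$ cubes meet $U$. Consequently, for every fixed $\gamma>0$,
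$$\sum_Q\exp(-\gamma t_Q^2)=O_\gamma(1/\rho).\tag{8}$$
Let $W$ be the set of cubes with $w_Q>\rho$ or $t_Q^2\le2\ln(1/\varepsilon)$. Then
$$|W|=O\big(\rho^{-1}\log^{d/2}(1/\varepsilon)\big)=O(\rho^{-1}\varepsilon^{-\alpha}).$$

**Cubes in $W$.** Apply the given rule inside $Q$ with $\lceil\eta_Q^{-\alpha}\rceil$ groups, where
$$\eta_Q=\varepsilon\,\max\{1,w_Q/\rho\}^{-1/d}\exp\big(t_Q^2/(4d)\big).$$
The resulting loss is $L_Q=O(\eta_Q)$. Since $\alpha\le d$,
$$\eta_Q^{-\alpha}\le\varepsilon^{-\alpha}\big(w_Q/\rho+\exp(-\alpha t_Q^2/(4d))\big).$$
By (8), this uses $O(\rho^{-1}\varepsilon^{-\alpha})$ groups in total.

Fix $q\in U$, and write $t=\mathrm{dist}(q,Q)\ge t_Q$. On $Q$ we have $\|K_q\|_*\le C(1+t)^{d+3}\exp(-t^2)$. Also, $\mathrm{kde}_P(q)$ is at least $\rho$ and at least $w_Q\exp(-(t+\sqrt d)^2)$, so
$$\mathrm{kde}_P(q)\ge\rho^{1/d}\big(w_Q\exp(-(t+\sqrt d)^2)\big)^{1-1/d}.$$
The errors that $Q$ contributes to $\mathrm{kde}$ and $\mathrm{wkde}$ are at most $Cw_QL_Q\|K_q\|_*$. Divided by $\mathrm{kde}_P(q)$, they are at most
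$$CL_Q(w_Q/\rho)^{1/d}\exp\big(-t^2/(2d)\big)\le C\varepsilon\,\frac{L_Q}{\eta_Q}\exp\big(-t^2/(4d)\big).\tag{9}$$
These sum to $O(\varepsilon)$.

**Cubes outside $W$.** Order all cubes lexicographically. Those outside $W$ form at most $|W|+1$ intervals of this order, and each such cube has mass at most $\rho$. Cut these intervals greedily into $O(|W|+1/\rho)$ intervals of mass at most $2\rho$. Each lexicographic interval is a disjoint union of at most $2d$ lattice boxes, possibly unbounded. Make one group from each nonempty box.

The mean of a group stays in its box. So every cube outside $W$ carries mass at most $2\rho$, both before and after aggregation. At $q\in U$, these cubes contribute at most
$$2\rho\sum_{Q\notin W}\exp(-\mathrm{dist}(q,Q)^2)\le2\rho\varepsilon\sum_Q\exp(-\mathrm{dist}(q,Q)^2/2)=O(\varepsilon\rho).$$

**Combining the bounds.** On $U$, the errors in both $\mathrm{kde}$ and $\mathrm{wkde}$ are $O(\varepsilon)\,\mathrm{kde}_P$. By (1), the regression error is $O(\varepsilon)$, and we rescale $\varepsilon$. Apart from the rule applied inside each cube, the construction uses only the locations.

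In the randomized case, replace $t$ by $t_Q$ in (9) to get a bound independent of $q$. Since $\mathbb E L_Q=O(\eta_Q)$, equation (8) bounds the expected maximum relative error by $O(\varepsilon/\rho)$. Rescaling $\varepsilon$ and applying Markov's inequality finishes the proof. ∎
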